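# Efficiency at no cost in power: improving on the HICM test in its Gaussian limit experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HICM test of Antoine and Lavergne (2026) is robust to weak instruments and leaves the first stage nonparametric, but it is not efficient when identification is strong. We ask whether efficiency can be gained without losing power against any alternative. We work in the Gaussian limit experiment, with a known conditional variance, bounded instruments with a known density, a band-limited kernel, and no controls. Suppose there is one endogenous variable, whose conditional regression slope on the null residual varies with the instruments. We construct a single randomized similar test that is strictly more powerful than HICM at every alternative with a nonzero first stage. As identification strengthens, it attains the semiparametric efficiency bound for every first-stage shape outside an explicit meagre set. On that set, no valid test as powerful as HICM is efficient. If the slope is constant, or if there are several endogenous variables, HICM is admissible.

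## 1 Introduction

Our setting is the linear IV model with an unrestricted first stage,
$$Y_{1i}=Y_{2i}'\beta+u_i,\qquad Y_{2i}=\Pi(Z_i)+V_{2i},\qquad \mathbb E(u_i|Z_i)=0,\quad \mathbb E(V_{2i}|Z_i)=0,\tag{1}$$
where $Y_2$ contains $p$ endogenous variables and the hypothesis is $H_0:\beta=\beta_0$.

Two kinds of identification-robust tests are in common use. Those in the tradition of Anderson and Rubin (1949) look only at the null residuals. Others also use an estimate of the first stage in order to be efficient under strong identification, see Kleibergen (2002), Moreira (2003), Andrews (2016), and, for a nonparametric first stage, Jun and Pinkse (2012). Efficiency has a price. With homoskedastic errors, the Anderson–Rubin test is covered by the admissibility result of Chernozhukov, Hansen and Jansson (2009). With general errors, efficient tests can have very low power against some alternatives, see Moreira, Ridder and Sharifvaghefi (2026).

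Antoine and Lavergne (2023, 2026) develop residual-based tests from the Integrated Conditional Moment (ICM) principle of Bierens (1982). Their HICM statistic divides each residual by its conditional standard deviation. It is asymptotically pivotal and has power whatever the shape of $\Pi$. One would like to keep all of this power and add efficiency. Earlier work suggests that this cannot be done, as Bierens and Ploberger (1997) prove that the ICM test of a regression specification is asymptotically admissible.

We determine when it can be done, in the Gaussian limit experiment for bounded, continuously distributed instruments and a band-limited kernel. The answer depends on the slope $\rho(z)$ of $Y_2$ on the null residual given $Z=z$.

- If $p=1$ and $\rho$ is not constant, one randomized test dominates HICM and is efficient for all first-stage shapes outside a meagre set.
- We identify this set exactly. At its elements, efficiency and domination are incompatible.
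- If $\rho$ is constant or $p\ge2$, HICM cannot be improved at all.

The first result says much more than inadmissibility: the power gain comes arbitrarily close to $1-\alpha$ at level $\alpha$. It is also an infinite-dimensional phenomenon, since with finitely many instrument values efficiency and domination are generically incompatible. We know of no earlier efficient test that has been shown to dominate an ICM or overidentified Anderson–Rubin test.

We borrow several classical ideas. The split of the data into independent parts is that of Moreira (2003) and Andrews and Mikusheva (2016). Turning a polynomial constraint on an exponential family into a differential operator goes back to Wijsman (1958), and our operator is of the ultrahyperbolic type studied by John (1938). The treatment of distant alternatives follows Birnbaum (1955) and Stein (1956). The admissibility proof is a local Neyman–Pearson argument.

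Section 2 describes the limit experiment, Section 3 states the results, and Section 4 gives an example. Section 5 concludes. Proofs are in the supplementary material.

## 2 Framework

### 2.1 The HICM statistic and its limit

Let $Y=(Y_1,Y_2')'$, $\Omega(z)=\operatorname{Var}(Y|Z=z)$, $b_0=(1,-\beta_0')'$ and $\sigma^2(z)=b_0'\Omega(z)b_0$. Define
$$\rho(z)=\frac{\operatorname{Cov}(Y_2,Y'b_0|Z=z)}{\sigma^2(z)},\qquad S_i=\frac{Y_i'b_0}{\sigma(Z_i)},\qquad T_i=\frac{Y_{2i}}{\sigma(Z_i)}-\rho(Z_i)S_i .$$
Given $Z_i$, the variables $S_i$ and $T_i$ are uncorrelated, $S_i$ has variance one, and we denote the variance of $T_i$ by $\Sigma(Z_i)$. For known $\Omega$,
$$\operatorname{HICM}(\beta_0)=n^{-1}\sum_{i,j}S_iS_j\,w(Z_i-Z_j),\qquad w(z)=\int e^{is'z}d\mu(s).$$

Let $\mathcal H=L^2(P_Z)$ and $\Delta=\beta-\beta_0$. Under weak identification, $\Pi=\sigma\pi/\sqrt n$ with $\pi\in\mathcal H^p$. The sums $n^{-1/2}\sum_i f(Z_i)S_i$ and $n^{-1/2}\sum_i g(Z_i)'T_i$ then converge to independent Gaussian processes, linear in $f\in\mathcal H$ and $g\in\mathcal H^p$:
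$$S(f)\sim N(\langle x,f\rangle,\|f\|^2),\qquad T(g)\sim N(\langle y,g\rangle,\langle g,\Sigma g\rangle),\qquad x=\Delta'\pi,\quad y=\pi-\rho x.\tag{2}$$
The *limit experiment* consists in observing $(S,T)$, with $(\Delta,\pi)$ unknown and $(\Omega,P_Z)$ known. Andrews and Mikusheva (2022) discuss such experiments for weak GMM. We write $\mathbb E_{x,y}$ for expectations, and $\mathbb E_0$ when $x=0$ and $y=0$.

Let $W$ be the trace-class operator on $\mathcal H$ with kernel $w(z-z')$, eigenvalues $\lambda_l$ and eigenfunctions $e_l$. The limit of HICM is
$$Q=\|W^{1/2}S\|^2,\qquad W^{1/2}S=\sum_l\lambda_l^{1/2}S(e_l)e_l .$$
The HICM test is $\phi_0=\mathbb I(Q>c)$, where $c$ is the null $(1-\alpha)$ quantile of $Q$ and $0<\alpha<1$.

### 2.2 Improvement and efficiency

A test is a measurable function of $(S,T)$ with values in $[0,1]$. It *improves on HICM* if it has level $\alpha$ and its power is at least that of $\phi_0$ at every $(\Delta,\pi)$ with $\Delta\ne0$.

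Let $p=1$, let $N$ be standard normal, and let $\Pr(|N|>z_\alpha)=\alpha$. A test is *efficient at* a unit vector $\pi$ if its rejection probability tends to
$$B(a)=\Pr(|N+a|>z_\alpha)$$
along every sequence $(\Delta_j,\pi^{(j)})$ such that
$$R_j=\|\pi^{(j)}\|\to\infty,\qquad \pi^{(j)}/R_j\to\pi,\qquad R_j\Delta_j\to a\in\mathbb R.\tag{3}$$
Here $R_j^2$ corresponds to $n\,\mathbb E(\Pi^2/\sigma^2)$. So $B(a)$ is the local power of the two-sided $t$ test that uses the infeasible optimal instrument $\Pi/\sigma^2$ of Chamberlain (1987).

## 3 Asymptotics

### 3.1 Efficient improvements

**Assumption 1.** (i) $Z$ is bounded and has a Lebesgue density. (ii) The eigenvalues of $\Omega(z)$ are bounded and bounded away from zero. (iii) $\mu$ is a finite symmetric measure whose support is bounded and contains a neighborhood of the origin.

Apart from the density of $Z$, these conditions are also imposed by Antoine and Lavergne (2026). The reproducing kernel Hilbert space of $w$ is
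$$\mathcal K=W^{1/2}\mathcal H=\Big\{z\mapsto\operatorname{Re}\int e^{-is'z}g(s)\,d\mu(s):g\in L^2(\mu)\Big\}.$$
For $p=1$, define the exceptional set
$$\mathcal X=\{(\tau-\rho)f:\ \tau\in\mathbb R,\ f\in\mathcal K\}.$$
This cone is the union over $k$ of the compact sets $\{(\tau-\rho)W^{1/2}g:|\tau|\le k,\|g\|\le k\}$. It is therefore meagre, and its complement is dense.

**Theorem 3.1.** *Let Assumption 1 hold, let $p=1$, and suppose $\rho(Z)$ is not almost surely constant. In the limit experiment:*

*(i) There is a test $\phi^*$ such that*

- *$\mathbb E_{0,y}(\phi^*|T)=\alpha$ for all $y$;*
- *its power strictly exceeds that of $\phi_0$ whenever $\Delta\ne0$ and $\pi\ne0$;*
- *it is efficient at every unit vector $\pi\notin\mathcal X$.*

*(ii) No test that improves on HICM is efficient at a unit vector $\pi\in\mathcal X$.*

The test does not depend on $\pi$, and it needs no smoothness of $\pi$ or $\Omega$. Its gain can be large. Since $W$ is compact, there are unit vectors $\pi\notin\mathcal X$ with $\|W^{1/2}\pi\|$ arbitrarily small. For any fixed $a$, the limiting power of HICM along (3) is then arbitrarily close to $\alpha$, while that of $\phi^*$ is $B(a)$. Taking $a$ large gives gains arbitrarily close to $1-\alpha$.

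The construction has two parts. When $T$ is large and points in a direction $\pi$, we switch to a version of the test that rejects for large $|S(\pi)|$. This version loses power only at alternatives under which the switch is very unlikely. We cover these losses by slightly deforming the boundary $\{Q=c\}$, in a way that raises power everywhere.

The proof of (ii) also applies when $Z$ takes finitely many values and $W$ is invertible. Then $\mathcal K=\mathcal X=\mathcal H$, and no improvement is efficient at any $\pi$ that is not an eigenvector of multiplication by $\rho$.

### 3.2 Admissibility in the remaining cases

**Theorem 3.2.** *Let Assumption 1 hold. If $p\ge2$, or if $p=1$ and $\rho(Z)$ is almost surely constant, any test that improves on HICM in the limit experiment equals $\phi_0$ almost surely.*

For $p=1$, a constant slope is a special case.

**Corollary 3.1.** *Let Assumption 1 hold and $p=1$. If $\Omega(Z)$ is almost surely proportional to a fixed matrix, HICM is admissible in the limit experiment for every $\beta_0$. Otherwise, Theorem 3.1 applies for all but at most two values of $\beta_0$.*

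Indeed, $\rho=-\frac12\,\partial\log(b_0'\Omega b_0)/\partial\beta_0$. Two positive quadratics whose logarithmic derivatives agree at three points are proportional, because their Wronskian has degree at most two.

### 3.3 From the limit experiment to the sample

With normal errors, the weakly identified experiments converge to (2). Every limiting power function is then that of a test in (2), see van der Vaart (1998, Theorem 15.1). The other direction does not need normality.

**Theorem 3.3.** *Let the conditions of Theorem 3.1 hold, with $(Y_i-\mathbb E(Y_i|Z_i),Z_i)$ iid from a fixed law. There are randomized tests $\phi_n$, based on the data, $\Omega$ and $P_Z$, such that:*

*(i) for every $M$, the null rejection probability tends to $\alpha$ uniformly over first stages with $\sup_z|\Pi(z)|\le M$;*

*(ii) for every $\Delta$ and every bounded $\pi$, the power under $\Pi=\sigma\pi/\sqrt n$ tends to that of $\phi^*$.*

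For these tests, efficiency is a sequential limit: first $n\to\infty$, and then identification strengthens.

## 4 Illustration

Let $Z$ be uniform on $[-2,2]$, $\beta_0=0$, and $\sigma^2(z)=3(1+z^2)/7$, mirroring the simulations of Antoine and Lavergne (2026). They scale both errors by $\sigma(Z)$. The slope is then constant, and HICM is admissible.

Suppose instead that the first-stage error has conditional variance one, and conditional covariance $1/2$ with the null residual. Then $\rho=1/(2\sigma^2)$. If a nonzero polynomial $\Pi$ satisfied $\Pi/\sigma=(\tau-\rho)f$ with $f\in\mathcal K$, we would have
$$\Pi^2\sigma^2=(\tau\sigma^2-1/2)^2f^2 .$$
Both sides extend to entire functions. At $z=i$, the left side has a zero of odd order, which a square cannot have. Hence $\phi^*$ dominates HICM and is efficient for every polynomial first stage, including the linear and cubic ones of those simulations.

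## 5 Concluding remarks

In the limit experiment and under Assumption 1, HICM can be improved exactly when there is one endogenous variable and $\rho$ varies. The improvement can then be made efficient outside $\mathcal X$, and nowhere on $\mathcal X$.

This is an existence result. The test is randomized, its switching thresholds may be very large, and it lacks the computational simplicity of HICM. We have not treated control variables or the estimation of $\Omega$ and $P_Z$.

## References

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.

Andrews, I. (2016). Conditional linear combination tests for weakly identified models. *Econometrica* 84.

Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. *Econometrica* 84.

Andrews, I. and A. Mikusheva (2022). Optimal decision rules for weak GMM. *Econometrica* 90.

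Antoine, B. and P. Lavergne (2023). Identification-robust nonparametric inference in a linear IV model. *J. Econometrics* 235.

Antoine, B. and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Bierens, H. (1982). Consistent model specification tests. *J. Econometrics* 20.

Bierens, H. and W. Ploberger (1997). Asymptotic theory of integrated conditional moment tests. *Econometrica* 65.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34.

Chernozhukov, V., C. Hansen and M. Jansson (2009). Admissible invariant similar tests for instrumental variables regression. *Econometric Theory* 25.

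John, F. (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4.

Jun, S. J. and J. Pinkse (2012). Testing under weak identification with conditional moment restrictions. *Econometric Theory* 28.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

Moreira, M. J., G. Ridder and M. Sharifvaghefi (2026). Power bounds and efficiency loss for asymptotically optimal tests in IV regression. arXiv:2603.21004.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.* 27.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wijsman, R. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29.

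---

# SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Proof of Theorem 3.1

We first reduce the problem to finite dimensions by conditioning. We then build a reserve of power, and a nearly efficient test for a given direction. The main proof combines countably many such pairs.

#### A.1.1 Notations and preliminary results

If $Wf=0$, the analytic function $s\mapsto\mathbb E[f(Z)e^{is'Z}]$ vanishes near the origin, so $f=0$. Thus $W$ is injective. Nonzero elements of $\mathcal K$ are real-analytic, hence almost surely nonzero. As $\rho$ is not constant,
$$\text{no element of }\mathcal K\text{ is an eigenvector of multiplication by }\rho.\tag{4}$$

The operator $W\rho-\rho W$ has kernel $w(z-z')(\rho(z')-\rho(z))$, and $w\neq0$ almost everywhere by analyticity. So there are $f_1,f_2\in\mathcal H$ with
$$\langle f_1,W\rho f_2\rangle\ne\langle f_2,W\rho f_1\rangle.\tag{5}$$
There is also an $f_0$ orthogonal to $f_1,f_2,\rho f_1,\rho f_2$ such that $f_0$ and $\rho f_0$ are linearly independent. Otherwise $\rho$ would have an eigenspace of finite codimension, which is impossible since $P_Z$ has no atoms. Let $E_0$ be the four-dimensional span of $f_0,\rho f_0,f_1,f_2$.

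For a finite-dimensional $E\supset E_0$, put $F=E+\rho E$ and $d=\dim F$. We use Euclidean notation on $F$, and $\gamma$ denotes the standard normal law on the subspace at hand. Let $P_E,P_F$ be the orthogonal projections and $W_F=P_FW|_F$.

Let $S_F\in F$ and $T_E\in E$ represent the restrictions of $S$ and $T$, and let $\zeta=W^{1/2}S-W^{1/2}S_F$. These three variables are independent, with $S_F\sim N(P_Fx,I)$ and $T_E\sim N(P_Ey,\Sigma_E)$, where $\Sigma_E$ is nonsingular. Since $P_E\rho=P_E\rho P_F$, the pair $(P_Fx,P_Ey)$ belongs to
$$\mathcal M=\{(x,y)\in F\times E:\ P_Ex\text{ and }y+P_E\rho x\text{ are linearly dependent}\}.$$
In the two lemmas below, $(x,y)$ denotes this projected pair.

Given $\zeta$, HICM accepts when $S_F$ lies in the ellipsoid
$$A_\zeta=\{s\in F:\|W^{1/2}s+\zeta\|^2\le c\}.$$
Call $\zeta$ *central* if $\|\zeta\|\le\sqrt c/2$. This event has positive probability under every parameter value. For central $\zeta$,
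$$A_\zeta=\{m+rW_F^{-1/2}u:|u|\le1\},$$
with $m$ bounded and $3c/4\le r^2\le c$. Constants $C$ may change from line to line. They never depend on $x$, $y$, $t$ or $\zeta$.

#### A.1.2 A reserve of power

**Lemma A.1.** *Let $E\supset E_0$ be finite-dimensional and $c_0>0$. There are a function $k(t)=\exp(-\delta\,t'\Sigma_E^{-1}t/2)$ with $\delta>0$, and a test $\chi(S_F,T_E,\zeta)$ equal to $\phi_0$ for non-central $\zeta$, such that $\int(\chi-\phi_0)\,d\gamma(s)=0$ for all $(t,\zeta)$, and*
$$\mathbb E_{x,y}\big[k(T_E)(\chi-\phi_0)\,\big|\,\zeta\big]\ge C^{-1}|x|^2\exp\big(-|x|^2/2-C|x|-c_0|y|^2\big)$$
*for all $(x,y)\in\mathcal M$ and all central $\zeta$.*

*Proof.* **Step 1: an identity on the boundary.** Let $\omega$ range over the unit sphere of $F$. Put $n(\omega)=W_F^{1/2}\omega$, and choose $\omega_0$ with $n(\omega_0)$ proportional to $f_0$. For $l=1,2$, let $g_l(\omega)$ be the projection of $f_l$ on the orthogonal complement in $E$ of $\{P_En(\omega),P_E\rho n(\omega)\}$. The vector fields
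$$X_l=W_F^{1/2}g_l,\qquad \tilde X_l=W_F^{1/2}\rho g_l$$
are tangent to the sphere. Let $\kappa=X_1'\tilde X_2-X_2'\tilde X_1$. At $\pm\omega_0$ we have $g_l=f_l$, so $\kappa\ne0$ there by (5).

Fix a small angle $\eta>0$ such that, within angle $3\eta$ of $\pm\omega_0$, the vectors $P_En$ and $P_E\rho n$ are independent and $\kappa\neq0$. All the fields are smooth on this region.

Take $(x,y)\in\mathcal M$, and put $\xi=rW_F^{-1/2}x$ and $f(\omega)=e^{\xi'\omega}$. The linear dependence that defines $\mathcal M$ gives
$$(X_1'\xi)(r\,g_2'y+\tilde X_2'\xi)=(X_2'\xi)(r\,g_1'y+\tilde X_1'\xi).$$
The spherical gradient and Hessian of $f$ are
$$\nabla f=(\xi-(\xi'\omega)\omega)f,\qquad \nabla^2f(X,\tilde X)=\big[(X'\xi)(\tilde X'\xi)-(\xi'\omega)X'\tilde X\big]f .$$
Therefore
$$\kappa\,(\xi'\omega)f=\nabla^2f(X_2,\tilde X_1)-\nabla^2f(X_1,\tilde X_2)+r(g_1'y)X_2'\nabla f-r(g_2'y)X_1'\nabla f .$$
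Since $\xi f=\nabla f+\omega(\xi'\omega)f$, each coordinate of $\xi$ satisfies $\xi_jf=L_jf$. Here $L_j$ is a second-order differential operator on the sphere whose coefficients are smooth, affine in $ry$, and free of $x$. Hence $|\xi|^2f=\sum_jL_j^2f$.

Let $\ell(\omega)=(|\omega'\omega_0|-\cos\eta)_+$, and let $\Psi(\omega,y)=\sum_j(L_j^*)^2\ell^{d+7}$, where $L_j^*$ is the formal adjoint. Integration by parts yields, on $\mathcal M$,
$$\int\Psi(\omega,y)e^{\xi'\omega}d\omega=|\xi|^2I(\xi),\qquad I(\xi)=\int\ell^{d+7}e^{\xi'\omega}d\omega.\tag{6}$$
The function $\Psi$ is a polynomial of degree at most two in $y$, with coefficients bounded by $C\ell^{d+3}$. Each coefficient integrates to zero, because $(0,y)\in\mathcal M$ for all $y$.

**Step 2: the test.** Let
$$\Lambda_j(y)=\mathbb E\,k(T_E)^j=(1+j\delta)^{-\dim E/2}\exp\Big(-\frac{j\delta\;y'\Sigma_E^{-1}y}{2(1+j\delta)}\Big),$$
and fix $\delta$ so small that $\Lambda_4(y)\ge C^{-1}e^{-c_0|y|^2}$.

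Obtain $\tilde\Psi(\omega,t)$ from $\Psi(\omega,y)$ by replacing $y$ with $(1+4\delta)t$ and $yy'$ with $(1+4\delta)^2tt'-(1+4\delta)\Sigma_E$. Tilting the law of $T_E$ by $k^4$ divides its mean and variance by $1+4\delta$. So
$$\mathbb E[k(T_E)^4\,\tilde\Psi(\omega,T_E)]=\Lambda_4(y)\Psi(\omega,y).$$
Put $\theta=k(t)^2\ell^{d+3}$. Where $\ell>0$, put $q=k(t)\tilde\Psi/(C_1\ell^{d+3})$, with $C_1$ so large that $|q|\le1$.

Write $s=m+r\varrho W_F^{-1/2}\omega$, and let $J$ be the density of $\gamma$ in the coordinates $(\varrho,\omega)$. For central $\zeta$ and $\varrho\in[1/2,3/2]$, it is bounded below by some $2c_1>0$. Let $0<\epsilon\le\frac12\sin\eta$. The test $\chi$ differs from $\phi_0$ only on two layers:

- if $1-\epsilon\theta<\varrho<1$, it rejects with probability $c_1(1+q)/J$;
- if $1<\varrho<1+\epsilon\theta$, it accepts with probability $c_1(1-q)/J$.

Given $T_E=t$ and $\zeta$, the mean of $\chi-\phi_0$ is
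$$2c_1e^{x'm-|x|^2/2}\int e^{\xi'\omega}\int_0^{\epsilon\theta}\big[q\cosh(u\,\xi'\omega)-\sinh(u\,\xi'\omega)\big]\,du\,d\omega .$$
This vanishes at $x=0$, since $\int\tilde\Psi\,d\omega=0$. Multiplying by $k(t)$, averaging over $T_E$ and using (6), we get
$$\mathbb E_{x,y}[k(\chi-\phi_0)|\zeta]=2c_1e^{x'm-|x|^2/2}\Big[\frac{\epsilon}{C_1}\Lambda_4(y)|\xi|^2I(\xi)+\mathcal R\Big],\tag{7}$$
where
$$\mathcal R=\mathbb E\Big[k\int e^{\xi'\omega}\int_0^{\epsilon\theta}\big[q(\cosh(u\,\xi'\omega)-1)-\sinh(u\,\xi'\omega)\big]du\,d\omega\Big].$$

**Step 3: the remainder.** We show that, with $C$ independent of $\epsilon$,
$$|\mathcal R|\le C\epsilon^2\Lambda_4(y)|\xi|^2I(\xi).\tag{8}$$

If $|\xi|\le1$, the integrand, including the factor $e^{\xi'\omega}$, equals $-u\,\xi'\omega+O(u|\xi|^2)$. The first term integrates to zero because $\theta$ is even in $\omega$. Since $\Lambda_5\le\Lambda_4$ and $I(\xi)\ge1/C$, (8) follows.

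If $|\xi|>1$, we use $\cosh v-1+|\sinh v|\le|v|e^{|v|}$ and $\theta\le\ell$ to get
$$|\mathcal R|\le\epsilon^2\Lambda_5(y)|\xi|\int\ell^{2d+6}e^{\xi'\omega+\epsilon\ell|\xi|}d\omega.\tag{9}$$

Suppose first that $\xi$ is within angle $2\eta$ of $\pm\omega_0$. As $x$ is proportional to $n(\xi/|\xi|)$, membership in $\mathcal M$ gives
$$|y|\ge\operatorname{dist}(P_E\rho x,\mathbb RP_Ex)\ge|\xi|/C .$$
Then $\Lambda_5\le\Lambda_4e^{-|\xi|^2/C}$, while the integral in (9) is at most $e^{|\xi|}I(\xi)$. This gives (8).

Otherwise, the support of $\ell$ is at angle at least $\eta$ from $\pm\xi$. Let $M$ be the maximum of $\xi'\omega$ on this support. Since $\ell$ is 1-Lipschitz, moving $\omega$ toward $\xi/|\xi|$ along an arc of length $\ell(\omega)$ stays in the support. Hence, on the support,
$$\xi'\omega\le M-\ell(\omega)|\xi|\sin\eta .$$
The integral in (9) is thus at most $Ce^M|\xi|^{-2d-6}$. On the other hand, within distance $C/|\xi|$ of a maximizer there is a spherical ball of radius $1/(C|\xi|)$ on which $\ell\ge1/(C|\xi|)$. So
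$$I(\xi)\ge C^{-1}e^M|\xi|^{-(d+7)-(d-1)},$$
and (8) follows again.

For small $\epsilon$, the lemma follows from (7), (8) and $I(\xi)\ge e^{-|\xi|}/C$. ∎

#### A.1.3 A nearly efficient test

**Lemma A.2.** *Let $\pi\notin\mathcal X$ be a unit vector and $\eta>0$. There are a finite-dimensional $E\supset E_0\cup\{\pi\}$, a number $\epsilon_0\in(0,\eta]$, and a test $\psi(S_F,\zeta)$ equal to $\phi_0$ for non-central $\zeta$, with the following properties. Write $G_\zeta(x)=\int(\psi-\phi_0)e^{x's}d\gamma(s)$.*

*(a) $\mathbb E_0\big|\psi-\mathbb I(|S(\pi)|>z_\alpha)\big|\le\eta$.*

*(b) $|G_\zeta(x)|\le C|x|^2e^{C|x|}$.*

*(c) If $(x,y)\in\mathcal M$ and $G_\zeta(x)<0$ for some $\zeta$, then $|y-\lambda\pi|\ge2\epsilon_0(|x|+|y|+\lambda)$ for all $\lambda\ge1/\epsilon_0$.*

*Proof.* **Step 1: the directions to protect.** Let $h_\zeta(v)=\max_{s\in A_\zeta}v's$, and define
$$\Gamma=\{v\in F:P_Ev,\ P_E\rho v,\ \pi\text{ are linearly dependent}\},$$
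$$K_\zeta=\{s\in F:v's\le h_\zeta(v)\text{ for all }v\in\Gamma\}.$$
The set $K_\zeta$ is convex and contains $A_\zeta$. Define a seminorm on $F$ by
$$[s]=\sup_{g\in\mathcal G}|\langle g,W^{1/2}s\rangle|,\qquad \mathcal G=\{g\in\mathcal H:\|g\|\le1,\ P_FW^{1/2}g\in\Gamma\}.$$
For $v\in\Gamma$, taking $g$ proportional to $W^{1/2}W_F^{-1}v$ gives $v's\le[s]\,(v'W_F^{-1}v)^{1/2}$. For central $\zeta$, the triangle inequality gives $h_\zeta(v)\ge(\sqrt c-\|\zeta\|)(v'W_F^{-1}v)^{1/2}$. Hence
$$[s]\le\sqrt c-\|\zeta\|\quad\Longrightarrow\quad s\in K_\zeta.\tag{10}$$

Decompose $S_F=S(\pi)\pi+S_1+S_2$, with $S_1\in E\ominus\mathbb R\pi$ and $S_2\in F\ominus E$. Let $E$ increase along a sequence with dense union. Then $\zeta$ and $W^{1/2}S_2$ tend to zero in mean square. We claim that also
$$\mathbb E_0[S_1]\to0,\qquad\mathbb E_0[S_2]\to0,\tag{11}$$
where the brackets denote the seminorm.

Let $g$ be a weak limit of elements of the successive sets $\mathcal G$ along a subsequence, and put $v=W^{1/2}g$. As $W^{1/2}$ is compact, $v$, $\rho v$ and $\pi$ are linearly dependent. So either $v\in\mathbb R\pi$, or $(\tau-\rho)v\in\mathbb R\pi$ for some $\tau$. In the second case, $\pi\notin\mathcal X$ and (4) force $v=0$. Thus $g$ lies in the space $\{g:W^{1/2}g\in\mathbb R\pi\}$, which has dimension at most one.

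This space is almost surely orthogonal to $X=W^{1/2}S-S(\pi)W^{1/2}\pi$. By weak compactness, $\sup_{\mathcal G}|\langle g,X\rangle|\to0$ almost surely, and hence in mean by dominated convergence. Now $[S_1+S_2]\le\sup_{\mathcal G}|\langle g,X\rangle|+\|\zeta\|$, and conditional Jensen's inequality gives (11).

**Step 2: replacing the ellipsoid by a strip.** A line parallel to a unit vector $e$ meets $\{Q\le c\}$ in an interval of length at most $2\sqrt c/\|W^{1/2}e\|$. We use this twice.

- For $e=\pi$, the interval through $S$ is strictly shorter with positive probability. So $z_\alpha\|W^{1/2}\pi\|<\sqrt c$.
- For a fixed $e\in E_0$ orthogonal to $\pi$, it shows that the null acceptance probability of HICM given $(S(\pi),S_2,\zeta)$ is at most some $p_0<1$ that does not depend on $E$.

Choose a small $\iota\in(0,(1-p_0)/4)$ such that the number $z'$ defined by $(1-2\iota)\Pr(|N|\le z')=1-\alpha$ satisfies $z'\|W^{1/2}\pi\|<\sqrt c$. Next choose, in this order, a small $\epsilon>0$ with $z'\|W^{1/2}\pi\|+3\epsilon\le\sqrt c$, a large $E$, and a large $M$. Put
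$$D=\{u\pi+s_1:\ |u|\le z',\ s_1\in E\ominus\mathbb R\pi,\ [s_1]\le\epsilon,\ |s_1|\le M\}.$$
Call $(s_2,\zeta)$ *typical* if $[s_2]$, $\|W^{1/2}s_2\|$ and $\|\zeta\|$ are all at most $\epsilon$. By Step 1, typicality and the two conditions on $s_1$ hold with null probability as close to one as we wish.

For typical $(s_2,\zeta)$, the slice $A'=\{s\in E:s+s_2\in A_\zeta\}$ lies between the symmetric sets
$$A^\pm=\{s\in E:\|W^{1/2}s\|\le\sqrt c\pm2\epsilon\}.$$
Since $Q$ has a continuous law, our choices make $\gamma(A^\pm)$ arbitrarily close to $1-\alpha$. Moreover, $|\int_{A'}s\,d\gamma|\le\gamma(A^+\setminus A^-)^{1/2}$ by the Cauchy–Schwarz inequality. So we can ensure that, for all typical $(s_2,\zeta)$,
$$\Big|\frac{\gamma(A')}{\gamma(D)}-(1-2\iota)\Big|\le\frac\iota2,\qquad\Big|\int_{A'}s\,d\gamma\Big|<\frac{\iota\,\gamma(D)^2}{8}.$$

On each typical slice, replace the acceptance function $\mathbb I_{A'}$ by
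$$\mathbb I_D(s)\Big(\frac{\gamma(A')}{\gamma(D)}+\frac\iota2\tanh(v's)\Big),$$
where $v\in E$ minimizes
$$\frac\iota2\int_D\log\cosh(v's)\,d\gamma-v'\int_{A'}s\,d\gamma .$$
This objective is strictly convex. It is coercive because $\int_D|v's|\,d\gamma\ge|v|\gamma(D)^2/4$. So $v$ exists, is unique, and depends measurably on $(s_2,\zeta)$. By the symmetry of $D$ and the first-order condition, the replacement preserves the mass and the first moments of the slice.

Leave the other slices unchanged, and let $a_\zeta$ be the resulting acceptance function on $F$. For $\|\zeta\|\le\epsilon$ it has four properties.

1. It has the same mass and first moments under $\gamma$ as $\mathbb I_{A_\zeta}$.
2. It is supported in a fixed ball and, by (10), in $K_\zeta$.
3. It takes values in $[1-3\iota,1-\iota]$ on a fixed ball $B_0$ centered at the origin.
4. $\int(\mathbb I_{A_\zeta}-a_\zeta)e^{x's}d\gamma\ge0$ whenever $P_Ex\in\mathbb R\pi$.

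To check the last one, fix a typical slice and integrate out $s_1$. For $|u|\le z'$, the new acceptance probability is at least $1-4\iota>p_0$, and elsewhere it is zero. The old minus the new probability is thus nonpositive on $[-z',z']$ and nonnegative outside. It is also orthogonal to affine functions of $u$. The function $u\mapsto e^{(x'\pi)u}$ minus its chord through $\pm z'$ has the same sign pattern, which proves the claim.

**Step 3: making the inequalities strict.** Let $\varphi$ be the density of $\gamma$. Let $b$ be a smooth symmetric probability density supported in $\frac12B_0$, with Laplace transform $\hat b\ge1$. For $\theta\in(1/2,1)$, let $n_0$ and $n_1$ be the mass and the first moment of $a_\zeta\gamma$ outside $\theta K_\zeta$. By property 2, $n_0+|n_1|\le C(1-\theta^d)$.

Set $\psi=\phi_0$ if $\|\zeta\|>\epsilon$. Otherwise set
$$1-\psi=a_\zeta\,\mathbb I_{\theta K_\zeta}+\frac{n_0b-n_1'\nabla b-\epsilon'\sum_j\partial_j^2b}{\varphi}.$$
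We take $\epsilon'>0$ small and then $\theta$ close to one. By property 3, $\psi$ is a test. Relative to $a_\zeta$, this step increases $G_\zeta(x)$ by
$$\int_{F\setminus\theta K_\zeta}a_\zeta e^{x's}d\gamma-(n_0+n_1'x-\epsilon'|x|^2)\,\hat b(x).$$
This is $O(|x|^2)$ at the origin. So mass and first moments are still preserved, and (b) follows from the boundedness of the supports.

Since $e^{x's}\ge1+x's$, the increase is at least
$$\hat b(x)\Big[\epsilon'|x|^2-(n_0+n_1'x)\big(1-1/\hat b(x)\big)\Big].$$
As $0\le1-1/\hat b\le C\min(1,|x|^2)$, property 4 gives, for $\theta$ close to one,
$$G_\zeta(x)\ge\epsilon'|x|^2/2\qquad\text{if }P_Ex\in\mathbb R\pi\text{ and }\|\zeta\|\le\epsilon.\tag{12}$$

Property (a) holds because each source of discrepancy can be made arbitrarily small. These sources are $\iota$, $z'-z_\alpha$, the excluded values of $(s_1,s_2,\zeta)$, and the change made in this step.

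**Step 4: proof of (c).** Suppose no $\epsilon_0$ works. Then there are $(x_j,y_j)\in\mathcal M$, $\|\zeta_j\|\le\epsilon$ and $\lambda_j\to\infty$ such that
$$G_{\zeta_j}(x_j)<0,\qquad |y_j-\lambda_j\pi|=o(N_j),\qquad N_j=|x_j|+|y_j|+\lambda_j .$$
Along a subsequence, $x_j/|x_j|\to v$ and $(|x_j|,\lambda_j)/N_j\to(\bar x,\bar\lambda)$, with $\bar x+2\bar\lambda=1$. We may also assume that the centers and radii of the $A_{\zeta_j}$ converge. In the limit, $P_Ev$ and $\bar\lambda\pi+\bar xP_E\rho v$ are linearly dependent. So $v\in\Gamma$.

If $|x_j|\to\infty$ along a further subsequence, let $h=\lim h_{\zeta_j}(v)>0$. Then
$$\int_{A_{\zeta_j}}e^{x_j's}d\gamma\ge e^{|x_j|(h-o(1))},\qquad\int(1-\psi)e^{x_j's}d\gamma\le e^{|x_j|(\theta h+o(1))}.$$
The second bound holds because $1-\psi$ is supported in $\theta K_{\zeta_j}$ and in a fixed ball. Thus $G_{\zeta_j}(x_j)>0$ eventually, a contradiction.

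If $(x_j)$ is bounded, then $\bar x=0$, so $P_Ev\in\mathbb R\pi$. The functions $G_\zeta$ have zero gradient at the origin, and their Hessians are uniformly bounded on bounded sets. Hence
$$G_{\zeta_j}(x_j)=G_{\zeta_j}(|x_j|v)+o(|x_j|^2),$$
which is eventually positive by (12). This is again a contradiction. ∎

#### A.1.4 Main proof

**Construction.** For each $\eta\in\{1/2,1/3,\dots\}$, apply Lemma A.2 to every unit vector $\pi\notin\mathcal X$. The open balls of radius $\epsilon_0/2$ around these vectors cover them all, and by separability countably many suffice. Enumerate the retained objects, over all values of $\eta$, as $(\pi_i,\eta_i,\epsilon_i,E_i,F_i,\psi_i)$, $i\ge1$, where $\epsilon_i$ is the corresponding $\epsilon_0$. The $\pi_i$ are dense in the unit sphere.

Choose $c_i>0$ such that, for all $u\ge0$,
$$\Pr(|T_{E_i}-P_{E_i}y|\ge\epsilon_iu)\le Ce^{-c_iu^2}.$$
From here on, $C$ may depend on $i$. Let $(k_i,\chi_i)$ be given by Lemma A.1 with $E=E_i$ and $c_0=c_i$.

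The Gaussian element $\tilde T=W^{1/2}T$ of $\mathcal H$ can be written as a known linear function of $T_{E_i}$ plus a residual $U_i$ independent of $T_{E_i}$. Put
$$\nu_i=\frac{2^{-i}k_i(T_{E_i})}{1+\|U_i\|}.$$
For thresholds $t_i\ge1/\epsilon_i$ chosen below, call $i$ *eligible* if
$$i\le\|\tilde T\|,\qquad|T_{E_i}|\ge t_i+\|U_i\|^{1/2},\qquad\Big|\frac{T_{E_i}}{|T_{E_i}|}-\pi_i\Big|\le\epsilon_i .$$
Let $\hat\imath$ be the first eligible index that maximizes $(1-\eta_i)T(\pi_i)$. If no index is eligible, set $\psi_{\hat\imath}=\phi_0$. Define
$$\phi^*=\sum_i\nu_i\chi_i+\Big(1-\sum_i\nu_i\Big)\psi_{\hat\imath}.$$
The weights and $\hat\imath$ depend on $T$ only. By Lemmas A.1 and A.2(b), each component has null rejection probability $\alpha$ given $T$. So does $\phi^*$.

**Domination.** As $S$ and $T$ are independent, the gain in power is at least
$$\sum_i\Big\{\mathbb E[\nu_i(\chi_i-\phi_0)]-\Pr(i\text{ eligible})\,\big(\mathbb E[\phi_0-\psi_i]\big)_+\Big\}.\tag{13}$$
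Fix $i$, and let $(x,y)\in\mathcal M$ be the projected means. Put
$$\Xi=|x|^2e^{-|x|^2/2-c_i|y|^2}\,\Pr(\zeta\text{ central})\;\mathbb E\frac1{1+\|U_i\|}.$$
Since $U_i$ is independent of $(S,T_{E_i})$, Lemma A.1 shows that the first term in braces is at least $C^{-1}e^{-C|x|}\,\Xi$.

The second term vanishes unless $G_\zeta(x)<0$ for some $\zeta$. In that case, Lemma A.2(c) with $\lambda=|T_{E_i}|$ shows that eligibility implies
$$|T_{E_i}-y|\ge\epsilon_i\big(|x|+|y|+t_i+\|U_i\|^{1/2}\big).$$
Therefore
$$\Pr(i\text{ eligible}\,|\,U_i)\le C\exp\big[-c_i\big(|y|^2+2t_i|x|+t_i^2+\|U_i\|\big)\big].$$
By Lemma A.2(b), the second term is at most
$$C\exp\big(C|x|-2c_it_i|x|-c_it_i^2\big)\,\Xi,$$
where $C$ does not depend on the thresholds. We fix $t_i$ so large that this is at most half of $C^{-1}e^{-C|x|}\,\Xi$ for all $x$.

Every summand of (13) is then nonnegative. It is positive when the projection of $\Delta\pi$ on $F_i$ is nonzero. If $\Delta\pi\neq0$, this happens for some $i$, because the $\pi_i\in F_i$ are dense in the unit sphere.

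**Efficiency.** Take a sequence (3) with $\pi\notin\mathcal X$. The full means satisfy $x\to a\pi$ and $y/R_j\to\pi$. Thus $\|\tilde T\|/R_j\to\|W^{1/2}\pi\|>0$ in probability. Since $\|\tilde T\|\le\|U_i\|+C|T_{E_i}|$, each $\nu_i$ tends to zero in probability. As $\nu_i\le2^{-i}$, so does their sum.

For each $\eta$ there is a fixed $i$ with $\eta_i=\eta$ and $\|\pi-\pi_i\|<\epsilon_i/2$. The direction of $P_{E_i}\pi$ is then at distance less than $\epsilon_i$ from $\pi_i$, and $\|U_i\|^{1/2}=o_p(R_j)$. So $i$ is eligible with probability tending to one. It also satisfies $(1-\eta_i)\langle\pi,\pi_i\rangle\ge(1-\eta)^2$.

There are $O_p(R_j)$ candidate indices, and the $T(\pi_i)$ have uniformly bounded variances. The Gaussian maximal inequality gives
$$\max_{i\le\|\tilde T\|}\big|T(\pi_i)/R_j-\langle\pi,\pi_i\rangle\big|=o_p(1).$$
As $\eta$ is arbitrary, $(1-\eta_{\hat\imath})\langle\pi,\pi_{\hat\imath}\rangle\to1$ in probability. Hence $\eta_{\hat\imath}\to0$ and $\pi_{\hat\imath}\to\pi$ in probability.

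Finally, Lemma A.2(a) and the Cauchy–Schwarz inequality give, for every $i$,
$$\big|\mathbb E_{x,y}\psi_i-B(\langle x,\pi_i\rangle)\big|\le\eta_i^{1/2}e^{\|x\|^2/2}.$$
Since $\hat\imath$ is independent of $S$, the power of $\phi^*$ tends to $B(a)$. This proves (i).

#### A.1.5 The exceptional set

Let $\pi=(\tau-\rho)v$ be a unit vector, with $v=W^{1/2}g$. By (4), $v$ is not proportional to $\pi$. Suppose $\phi$ improves on HICM and is efficient at $\pi$. Let $\psi_R(S)$ be the average of $\phi(S,T)$ over $T$ with mean $R\pi$. Let $\psi_\infty$ be a weak-* limit of $\psi_R$ along a sequence $R\to\infty$.

Take $\Delta=a/R$ and the first stage $R\pi+a\rho\pi$. Then (3) holds, $x\to a\pi$, and $y-R\pi\to0$. So $\psi_\infty$ has power $B(a)$ at $x=a\pi$, for every $a$. Completeness of the normal location family gives
$$\mathbb E_0[\psi_\infty|S(\pi)]=\mathbb I(|S(\pi)|>z_\alpha).$$
Hence $\psi_\infty=0$ almost surely on $\{|S(\pi)|\le z_\alpha\}$.

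Now consider $(x,y)=(Rv,R\pi)$. It corresponds to $\Delta=1/\tau$ and the first stage $\tau Rv$. If $\tau=0$, it is a limit of such alternatives, and power is continuous in $(x,y)$. On $\{Q\le c\}$ we have $S(v)=\langle g,W^{1/2}S\rangle\le\sqrt c\,\|g\|$. Comparing acceptance probabilities therefore gives
$$\mathbb E_0\big[(1-\psi_R)e^{RS(v)}\big]\le\mathbb E_0\big[(1-\phi_0)e^{RS(v)}\big]\le e^{R\sqrt c\,\|g\|}.$$
Letting $R\to\infty$ shows that $\psi_\infty=1$ almost surely on $\{S(v)>\sqrt c\,\|g\|+1\}$. As $v$ and $\pi$ are linearly independent, this event meets $\{|S(\pi)|\le z_\alpha\}$ with positive probability. This contradiction proves (ii). ∎

### A.2 Proof of Theorem 3.2

Let $\phi$ improve on HICM, and put $D=\phi-\phi_0$. By continuity, $\mathbb E_{x,y}D\ge0$ on the closure $\mathcal C$ of the set of alternative means. This set is stable under multiplication by real scalars. It contains every null point $(0,y)$, where the level constraint forces equality.

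The likelihood ratio is proportional to $e^L$, with $L=S(x)+T(\Sigma^{-1}y)$. For $(x,y)\in\mathcal C$, the function $t\mapsto\mathbb E_0[De^{tL}]$ is nonnegative and vanishes at zero. Hence $\mathbb E_0[DL^2]\ge0$, with equality if $x=0$. If both $(x,y)$ and $(x,-y)$ belong to $\mathcal C$, adding the two inequalities gives
$$\mathbb E_0[D\,S(x)^2]\ge0.\tag{14}$$

Such a $y$ exists for every $x\in\mathcal H$. If $p=1$, then $\mathcal C$ contains $(x,(\tau-\rho)x)$ for all $\tau$, so $y=0$ works when $\rho$ is constant. If $p\ge2$, take
$$y=\big((1-\rho_1)x,\ -(1-\rho_2)x,\ 0,\dots,0\big).$$
Then $(x,y)$ arises from $\Delta=(1,0,\dots,0)'$, and $(x,-y)$ arises from $\Delta=(0,1,0,\dots,0)'$.

Apply (14) to each $e_l$ and sum with weights $\lambda_l$. Since $\mathbb E_0D=0$, we get $\mathbb E_0[D(Q-c)]\ge0$. But $D(Q-c)\le0$ pointwise, and $Q\ne c$ almost surely. So $D=0$ almost surely. ∎

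### A.3 Proof of Theorem 3.3

Let $(f_l)$ be an orthonormal basis of $\mathcal H$ made of bounded functions. When $x=y=0$, the variables $S(f_l)$ and $T(\Sigma^{-1/2}f_l)$ are iid standard normal, and they generate the observations. Let $g_J$, a function on $\mathbb R^{2J}$, be the conditional expectation of $\phi^*$ given the first $J$ of each. Put
$$\phi^J(v)=\mathbb E\,g_J\big(\sqrt{1-1/J}\;v+G/\sqrt J\big),\qquad G\sim N(0,I_{2J}).$$
This is a Lipschitz test with $\int\phi^J(s,t)\,d\gamma(s)=\alpha$ for every $t$. By martingale convergence and strong continuity of the Ornstein–Uhlenbeck semigroup, $\mathbb E_0(\phi^J-\phi^*)^2\to0$. So its power converges to that of $\phi^*$ at every $(x,y)$.

Evaluate $\phi^J$ at the corresponding sample sums. For $|\Delta|\le J$ and $\sup|\Pi|\le J$, the summands have a fixed square-integrable envelope. The centered sums therefore satisfy the central limit theorem uniformly, in the bounded Lipschitz metric. The size of their means is irrelevant, since all translates of $\phi^J$ have the same Lipschitz constant.

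Under $H_0$, the $S$ block has mean zero and identity variance, and it is uncorrelated with the $T$ block. So, for fixed $J$, the rejection probability tends to $\alpha$ uniformly over $\sup|\Pi|\le J$.

Under $\Pi=\sigma\pi/\sqrt n$, the means are those of (2) and the covariances converge to those of (2). So the power tends to that of $\phi^J$, uniformly over $|\Delta|\le J$ and $\sup|\pi|\le J$.

Taking $\phi_n=\phi^{J_n}$, with $J_n\to\infty$ slowly enough, gives both statements. ∎
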